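# The Subsumption Lattice and Shortest Refinement Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the shortest way to move between two first-order clauses by minimal subsumption steps when the size of clauses is bounded. It is known that some sequences of such steps are exponentially long. We ask whether a short sequence always exists. For atoms over a fixed signature the answer is yes, although exponential chains exist there too. For clauses the answer is no. It is shown that there are two function free clauses of length at most $n$, differing in a single symbol, such that every sequence of minimal steps from one to the other has $n^{\Omega(\log n)}$ steps. The same bound holds over a fixed signature when size is the number of distinct terms. If the occurrences of each predicate symbol are bounded separately, the bound becomes exponential in the number of literals, already for function free clauses of arity 3. Consequently, no rule for choosing among minimal refinements guarantees convergence in polynomially many steps.

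## 1 Introduction

Many algorithms in Inductive Logic Programming look for a clause by refining a hypothesis in small steps along the subsumption order [8, 6]. The most cautious step is a *minimal* one, which passes over no other candidate. Among all clauses, minimal steps do not suffice to reach every target [9, 6]. Once the size of clauses is bounded the search space is finite, and any two comparable clauses are joined by a path of minimal steps. This paper is about the length of the shortest such path.

The question arises from the work of Arias and Khardon [1]. They constructed exponentially long subsumption chains of function free clauses of bounded size, and offered these as informal evidence that minimal refinement may converge slowly. A long chain shows that the steps can be chosen badly. It leaves open whether they can also be chosen well, in which case a good heuristic or a helpful teacher would remove the difficulty.

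The closest lower bound on shortest paths that we know is due to Kriegel. He showed that the lattice of $\mathcal{EL}$ concepts is graded [3], and that for some concepts of size $O(n)$ every path of minimal steps from the top concept has $n$-fold exponential length [4]. That result has no size bound, and by counting, its paths must contain concepts of non-elementary size. The characterization of minimal steps between relational structures by Nešetřil and Tardif [5] also concerns the unbounded order. A size bound changes the problem, because a path can fill the available space with irrelevant literals. Large steps then become minimal, since there is no room for the clauses that they pass over.

Section 3 shows that this effect can produce short paths. Comparable atoms with a bounded number of terms are always joined by a polynomial path, although they can also be joined by exponential ones. Thus long chains alone do not settle our question. Function free clauses are joined by linearly many steps if detours through unrelated literals are permitted.

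Section 4 contains the main construction. It gives two clauses such that every clause between them encodes a value of a counter, and no minimal step skips a value. Symmetries of the clauses prevent a path from carrying irrelevant literals from one value to the next.

Section 5 derives three lower bounds on the length of the shortest path:

- $2^{\Omega(l)}$ for function free clauses of arity at most 3 with at most $l$ literals, when each predicate symbol has its own constant bound on occurrences (Theorem 5.1);
- $n^{\Omega(\log n)}$ for function free clauses of length at most $n$ (Theorem 5.3);
- $t^{\Omega(\log t)}$ for clauses with at most $t$ terms over a fixed signature (Theorem 5.5).

These turn the informal argument of [1] into a bound that holds for every choice of steps. We do not know whether the last two bounds can be made exponential. Theorem 5.3 uses predicates of growing arity, and the case of fixed arity with a single bound on the number of literals remains open.

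## 2 Preliminaries

We use standard notions of first-order logic as in [6]. Signatures are finite, and constants count as function symbols. A clause is a finite set of literals. We write $C\preceq D$ if $C\theta\subseteq D$ for some substitution $\theta$. We write $C\sim D$ if also $D\preceq C$, and $C\prec D$ if $C\preceq D$ but $D\not\preceq C$. A clause $Z$ is *between* $C$ and $D$ if $C\preceq Z\preceq D$. A clause is *reduced* if it is not equivalent to a proper subset of itself.

Two size measures are used. $Length(C)$ counts the occurrences of predicate symbols, function symbols and variables in $C$. As in [1], $NTerms(C)$ counts the distinct terms of $C$, subterms included. For example, $p(f(x,x))$ has length 4 and has 2 terms. We write $[M]$ for $\{1,\ldots,M\}$.

Let $\mathcal K$ be a class of clauses closed under renaming of variables, and let $C,D\in\mathcal K$. The pair $C\prec D$ is a *minimal step* in $\mathcal K$ if no $E\in\mathcal K$ satisfies $C\prec E\prec D$. A *refinement path* of length $N$ from $C$ to $D$ is a sequence $C\sim Z_0\prec\cdots\prec Z_N\sim D$ of minimal steps in $\mathcal K$. The least such $N$ is denoted $dist_{\mathcal K}(C,D)$. All our classes are finite up to renaming, so this is defined whenever $C\preceq D$.

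## 3 On the Existence of Short Paths

### 3.1 Atoms Have Short Paths

Fix a signature whose function symbols have arity at most $\kappa\ge1$, and let $\mathcal A_t$ be the class of atoms with at most $t$ terms. This class can have very long chains.

**Example 3.1** *Let $\tau_0$ be a constant and $\tau_{h+1}=f(\tau_h,\tau_h)$. Let $e$ map the empty bit string to the variable $v_0$, and for a string $u$ of length $h$ let $e(0u)=f(e(u),v_{h+1})$ and $e(1u)=f(\tau_h,e(u))$. The atoms $p(e(u))$ with $|u|=h$, in lexicographic order of $u$, form a proper chain of $2^h$ atoms. Each has at most $3h+1$ terms.*

Suppose $X\theta=Y$. Let $I(X,Y)$ be the set of terms $s\theta$ where $s$ is a term of $X$. Let $F(X,Y)$ be the subset obtained from non-variable terms $s$. Neither $|I|$ nor $|F|$ decreases when $(X,Y)$ is replaced by $(X',Y')$ with $X\preceq X'\preceq Y'\preceq Y$.

For $u\in I(X,Y)$ put $\hat u=f(\hat u_1,\ldots,\hat u_h)$ if $u=f(u_1,\ldots,u_h)\in F(X,Y)$, and otherwise let $\hat u$ be a new variable. Let $Im(X,Y)$ be the result of replacing each variable $v$ of $X$ by $\widehat{v\theta}$. This replacement sends every term $s$ of $X$ to $\widehat{s\theta}$. Hence $Im(X,Y)$ lies between $X$ and $Y$ and has exactly $|I(X,Y)|$ terms. Up to renaming, it depends only on $X$ and on which terms of $X$ are identified by $\theta$.

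The next proof uses the cutting argument familiar from the Harada–Sai lemma for modules [2].

**Lemma 3.1** *If $X_1\prec\cdots\prec X_N$ are in $\mathcal A_t$ and $|I(X_1,X_N)|>t-j$, then $N<(t+2)^j$.*

**Proof:** By induction on $j$. For $j=0$ there is no such chain. Let $j\ge1$ and suppose $N\ge(t+2)^j$. Cut the chain into $t+2$ consecutive pieces of at least $(t+2)^{j-1}$ atoms each. By the induction hypothesis and the monotonicity of $|I|$, the two ends of each piece have $|I|=t-j+1$.

Applying $Im$ to the ends of each piece gives atoms $Y_1\prec\cdots\prec Y_{t+2}$ with $t-j+1$ terms each. Since $|I(Y_i,Y_{i+1})|\ge t-j+1$, the substitution from $Y_i$ to $Y_{i+1}$ identifies no terms. It is not a renaming, so it sends some variable to a non-variable term. The number of non-variable terms therefore increases $t+1$ times, which is impossible. ■

**Theorem 3.2** *For all $X\preceq Y$ in $\mathcal A_t$ we have $dist_{\mathcal A_t}(X,Y)\le 2t(t+2)^\kappa$.*

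**Proof:** We build the path from both ends, in rounds.

A round starts by choosing a minimal atom $X'$ among those between $X$ and $Y$ that have at most $t-\kappa$ terms or are equivalent to $Y$. Follow any refinement path from $X$ to $X'$. If $X_1,\ldots,X_N$ are its atoms before $X'$, then $Im(X_1,X_N)$ has more than $t-\kappa$ terms by the choice of $X'$. Lemma 3.1 gives $N<(t+2)^\kappa$. Replace $X$ by $X'$. If now $X\sim Y$ we stop. Otherwise let $X\theta=Y$ and make one more step.

Case 1. $Im(X,Y)\sim Y$. Choose a minimal step $Y'\prec Y$ with $X\preceq Y'$. If $|I(X,Y')|=|I(X,Y)|$, then the two substitutions identify the same terms of $X$. This would give $Y\sim Im(X,Y')\preceq Y'$, a contradiction. So replacing $Y$ by $Y'$ increases $|I|$.

Case 2. $Im(X,Y)\not\sim Y$. Then for some variable $v$ the term $v\theta=f(u_1,\ldots,u_h)$ is not in $F(X,Y)$. Substitute $f(v_1,\ldots,v_h)$ for $v$ in $X$, with distinct new variables $v_i$. This is a minimal step even among all atoms [7]. The result has at most $t$ terms and subsumes $Y$. Replacing $X$ by it increases $|F|$.

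A round takes at most $(t+2)^\kappa$ steps. Since $|I|+|F|\le2t$, there are at most $2t$ rounds. ■

### 3.2 Detours Give Short Paths

**Theorem 3.3** *Let $C,D$ be function free clauses of length at most $n$. Suppose the signature has $n$ nullary predicate symbols that occur in neither clause. Then in the class of function free clauses of length at most $n$ one can go from $C$ to $D$ by at most $4n$ minimal steps, each taken in either direction.*

**Proof:** Let $J_i$ consist of the first $i$ unused nullary atoms. It suffices to reach $J_n$ from each of $C,D$ in $2n$ steps. The current clause has the form $Z\cup J_i$, where $Z$ is reduced and does not use these symbols. Adding the next nullary atom is a minimal step, and we do so until the length is $n$.

If $Z\ne\emptyset$, reverse the last step of a refinement path from $J_i$ to $Z\cup J_i$. This leads to $Z'\cup J_i$ with $Z'\prec Z$ and $Length(Z')\le Length(Z)$. Let $Z'\theta\subseteq Z$. If the inclusion is proper, then $Z'\sim Z'\theta$ by minimality, and we may take $Z'$ to be a proper subset of $Z$. Otherwise $\theta$ is a bijection on literals, so $Z'$ has the same length as $Z$ and more variables.

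In both cases the length minus the number of distinct variables, which is the size measure of Reynolds [7], decreases. Reducing $Z'$ does not increase it. So there are at most $n$ reversed steps and at most $n$ additions. ■

## 4 On Paths That Cannot Be Shortened

### 4.1 The Construction

Fix integers $d,m\ge1$ and $K_1,\ldots,K_d\ge2$, and put $M_k=K_k+m$. The *base* $B$ consists of the atom $s_0(a_0,\bar z_0)$ and, for $k\in[d]$ and $i,j\in[M_k]$ with $i\ne j$, the atoms

$$s_k(a_k,b_{k,i},c_{k,i},\bar z_k),\qquad p_k(a_k,c_{k,i}),\qquad p_k(b_{k,i},c_{k,j}),\qquad q_k(c_{k,i},a_{k-1},\bar z_k).$$

All arguments are variables, which we call *base variables*. With a new variable $x$, let

$$C=B\cup\{r(x,\bar z_d)\},\qquad D=B\cup\{r(a_d,\bar z_d)\}.$$

Here $\bar z_k$ is *padding*: the variable $z_k$ repeated a number of times that depends on the predicate symbol. Its only purpose is to make some atoms long. We assume that either no predicate is padded or every $s_k$ is padded. Thus every base variable occurs in some $s_k$-atom.

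A *symmetry* is given by permutations $\pi_k$ of $[M_k]$ for $k\in[d]$. It sends $b_{k,i}$ to $b_{k,\pi_k(i)}$ and $c_{k,i}$ to $c_{k,\pi_k(i)}$, and fixes all other variables. Symmetries preserve $B$, $C$ and $D$.

**Lemma 4.1** *If $B\theta\subseteq D$, then $\theta$ acts on the base variables as a symmetry.*

**Proof:** The $s_k$-atoms force $\theta$ to fix $a_k$ and $z_k$, and to act on the pairs $(b_{k,i},c_{k,i})$ by some function $\pi_k$ of the index. For $i\ne j$ the atom $p_k(b_{k,\pi_k(i)},c_{k,\pi_k(j)})$ is in $D$, so $\pi_k(i)\ne\pi_k(j)$. ■

Call a clause $Z$ *normal* if it contains $B$ and an atom $r(u,\bar z_d)$, and $Z\rho\subseteq D$ for some $\rho$ that fixes the base variables.

Every clause between $C$ and $D$ becomes normal after renaming. Indeed, if $C\theta\subseteq Z$ and $Z\rho\subseteq D$, then $Z$ is function free and $\theta\rho$ acts on the base as a symmetry. So $\theta$ is injective on base variables, and we may rename $Z$ so that $\theta$ fixes them. We then compose $\rho$ with the inverse of the symmetry.

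For each normal clause we fix one such $\rho$. A variable $v$ has *level* $k$ if $v\rho$ has first subscript $k$. It is a *left* variable if $v\rho$ is $a_k$ or some $b_{k,i}$, a *right* variable if $v\rho$ is some $c_{k,i}$, and a *padding* variable otherwise.

Atoms of $Z\setminus B$ are called *extra*. Let $P_k$ and $Q_k$ be the numbers of extra $p_k$-atoms and extra $q_k$-atoms. Level $k$ is *loaded* if $P_k\ge2K_k$ and $Q_k\ge1$. The next definition lists all that we need from the size bound.

**Definition 4.1** *A class $\mathcal K$ is* tight *if the following hold.*

- (T1) *A normal clause in $\mathcal K$ has exactly one $r$-atom and no extra $s_k$-atoms.*
- (T2) *If $k\in[d]$ and all levels above $k$ are loaded in a normal clause of $\mathcal K$, then $P_k<3K_k$. If level $k$ is loaded as well, then $Q_k=1$.*
- (T3) *$\mathcal K$ contains every normal clause that has exactly one $r$-atom, no extra $s_k$-atoms, $P_k\le2M_k$ and $Q_k\le1$ for all $k$, and at most $2d+1$ variables other than base and padding variables.*

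For the rest of this section $\mathcal K$ is tight. By (T3) it contains $C$ and $D$.

### 4.2 Every Clause Encodes a Counter

Let $Z\in\mathcal K$ be normal. We inspect its levels from $d$ downward, starting with the first argument $x_d$ of its $r$-atom. Suppose that $k\ge1$ and that $x_k$ has been defined, with $x_k\rho=a_k$.

- The atoms $p_k(x_k,c_{k,i})$ of $Z$ are the *marks* of level $k$, and $S_k$ is the set of their indices $i$.
- A *probe* is a variable $y$ such that $Z$ contains $p_k(x_k,y)$ and contains $p_k(b_{k,i},y)$ for all $i\in S_k$.
- The *links* of a probe $y$ are the atoms $p_k(u,y)\in Z$ in which $u$ is $x_k$ or a base variable.
- Level $k$ is *active* if $|S_k|\ge K_k$ and $Z$ has an atom $q_k(y_k,x_{k-1},\ldots)$ in which $y_k$ is a probe. This defines $x_{k-1}$. If level $k$ is not active, the inspection stops.

We check that this is unambiguous. For a probe $y$ we have $y\rho=c_{k,h}$ with $h\notin S_k$. Hence $|S_k|<M_k$, and neither $x_k$ nor $y$ is a base variable. The marks and the links of $y$ are therefore at least $2|S_k|+1$ extra atoms. In particular, active levels are loaded, so (T2) applies at every level that the inspection reaches.

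It follows that an active level has only one extra $q_k$-atom. Also, if $|S_k|\ge K_k$ there is at most one probe, since two would give $P_k\ge3|S_k|+2$.

The *reading* $R(Z)$ lists one entry for each inspected level, from $d$ downward. The entry is $|S_k|+\frac12$ if level $k$ is active, and $|S_k|$ otherwise. No reading is a proper prefix of another, and we order readings lexicographically. A *counter value* is a sequence

$$(\sigma_d+\tfrac12,\ldots,\sigma_1+\tfrac12)\qquad\text{with integers } K_k\le\sigma_k<M_k .$$

There are $m^d$ counter values. All lie strictly between $R(C)=(0)$ and $R(D)=(M_d)$.

**Example 4.1** *Let $d=1$, $K_1=5$ and $m=2$, with no padding, and omit the subscript for level 1. Let $Z_j=C\cup\{p(x,c_i)\mid i\le j\}$ and*

$$W=Z_5\cup\{p(x,y),\ p(b_1,y),\ldots,p(b_5,y),\ q(y,x')\}.$$

*Then $Z_5\prec W\prec W\{x'\mapsto a_0\}\prec Z_6$. The middle step has the same form as the step from $C$ to $D$, one level lower. This is what allows the construction to recurse.*

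*One might try to keep the probe while adding a mark, by first adding $p(b_7,y)$ so that $y$ cannot stand for $c_7$. But the resulting clause still subsumes $Z_5\cup\{p(x,c_7)\}$, by the symmetry that exchanges 6 and 7.*

Below, primed symbols refer to the clause $Z'$.

**Lemma 4.2** *Let $Z,Z'\in\mathcal K$ be normal and $Z\theta\subseteq Z'$. Then $\theta$ acts on the base as a symmetry, and $R(Z)\le R(Z')$. Suppose that the levels above $k$ are active in both clauses and have equal entries. Then $x_k\theta=x'_k$, and if $k\ge 1$ and $|S_k|=|S'_k|$, then $\theta$ maps probes of level $k$ to probes.*

**Proof:** By (T1), $\theta$ maps base variables to base variables. So $B\theta=B\theta\rho'\subseteq D$, and Lemma 4.1 gives permutations $\pi_k$. Again by (T1), $x_d\theta=x'_d$.

Suppose $x_k\theta=x'_k$. Then $\pi_k(S_k)\subseteq S'_k$. If the inclusion is proper, $Z$ has the smaller entry at level $k$. If it is an equality, $\theta$ maps probes to probes. In that case, if level $k$ is active in $Z$, then it is active in $Z'$ and $x_{k-1}\theta=x'_{k-1}$. The claims follow by downward induction on $k$. ■

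In particular, equivalent clauses have the same reading, so the reading does not depend on the renaming that makes a clause normal.

### 4.3 No Minimal Step Skips a Counter Value

A clause may have many extra $p_k$-atoms besides marks and links. The next two lemmas dispose of them. In both, $Z\in\mathcal K$ is normal and its inspection reaches level $k\ge1$, so that $P_k<3K_k$. A *folding* is a substitution on the left and right variables of level $k$ that fixes $x_k$ and the base variables. In the proofs we write $a,b_i,c_i,p,K$ without the subscript $k$.

**Lemma 4.3** *Suppose $|S_k|\ge K_k$ and $y$ is a probe. Then some folding fixes $y$, sends all other right variables to base variables, and sends each $p_k$-atom of $Z$ to a base atom, a mark, or a link of $y$.*

**Proof:** Call a variable *loose* if it is not $x_k$, $y$ or a base variable. Consider the extra $p$-atoms that are neither marks nor links of $y$. Each contains a loose variable, and hence at most one base variable. Their number is at most

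$$3K-1-(2|S_k|+1)\le|S_k|-2.$$

So there are distinct $i,j\in S_k$ such that none of $b_i,c_i,b_j,c_j$ occurs in them.

Send the loose left variables to $b_i$ and the loose right variables to $c_j$. An atom with two loose arguments becomes $p(b_i,c_j)$. If only the first is loose, it becomes the link $p(b_i,y)$ or an atom $p(b_i,c_h)$ with $h\ne i$. If only the second is loose, it becomes the mark $p(x_k,c_j)$, the atom $p(a,c_j)$, or an atom $p(b_h,c_j)$ with $h\ne j$. All of these have the required form. ■

**Lemma 4.4** *Let $K_k\le\sigma<M_k$. Suppose that $|S_k|<\sigma$, or that $|S_k|=\sigma$ and there is no probe. Then there are a set $S$ with $S_k\subseteq S\subseteq[M_k]$ and $|S|=\sigma$, and a folding that sends all right variables to base variables and each $p_k$-atom of $Z$ into $B\cup\{p_k(x_k,c_{k,i})\mid i\in S\}$.*

**Proof:** Since $|S_k|<M_k$, the variable $x_k$ is not a base variable and the marks are extra. Let $V$ be the set of non-base variables $v$ with $p(x_k,v)\in Z$, and let $N(v)=\{i\mid p(b_i,v)\in Z\}$. We first find $S$ with $S\not\subseteq N(v)$ for every $v\in V$. If $|S_k|=\sigma$, then $S=S_k$ works because there is no probe.

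Otherwise call $v\in V$ *rich* if $|N(v)|\ge K$. As $P_k<3K$, there are at most two rich variables, and at most one if $|S_k|\ge K-1$. In either case $|S_k|$ plus the number of rich variables is at most $\sigma$. Choose $S$ of size $\sigma$ containing $S_k$ and the index of $v\rho$ for each rich $v$. For rich $v$ that index is not in $N(v)$, and for the other $v\in V$ we have $|N(v)|<|S|$.

Now send each $v\in V$ to some $c_i$ with $i\in S\setminus N(v)$, and every other right variable $v$ to $v\rho$. Send the non-base left variables other than $x_k$ to $a$. Atoms with first argument $x_k$ become atoms $p(x_k,c_i)$ with $i\in S$. All other $p$-atoms become base atoms. ■

**Lemma 4.5** *Let $Z\preceq Z'$ be normal clauses in $\mathcal K$, and let $\gamma$ be a counter value with $R(Z)<\gamma<R(Z')$. Then some normal $W\in\mathcal K$ has $R(W)=\gamma$ and $Z\prec W\prec Z'$.*

**Proof:** Write $\gamma=(\sigma_d+\frac12,\ldots,\sigma_1+\frac12)$, and let $k$ be the highest level at which $R(Z)$ differs from $\gamma$. Each level $i>k$ is active in $Z$ with $|S_i|=\sigma_i$. At level $k$, either $|S_k|<\sigma_k$, or $|S_k|=\sigma_k$ and the level is not active.

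*Construction of $W$.* Let $W=B\cup\{r(x_d,\bar z_d)\}\cup U_d\cup\cdots\cup U_1$. The *block* $U_i$ consists of $\sigma_i$ marks on a variable $\hat x_i$, the links of a probe $\hat y_i$, and one atom $q_i(\hat y_i,\hat x_{i-1},\ldots)$. Here $\hat x_i=x_i$ for $i\ge k$, and $\hat x_i$ is new for $i<k$.

The *standard block* on a set $S$ is

$$\{p_i(\hat x_i,c_{i,h}),\ p_i(b_{i,h},\hat y_i)\mid h\in S\}\ \cup\ \{p_i(\hat x_i,\hat y_i),\ q_i(\hat y_i,\hat x_{i-1},\bar v_i)\},$$

where $\hat y_i$ is new and $\bar v_i$ fills the padding positions with distinct new variables. The blocks are chosen as follows.

- For $i>k$, take the marks of $Z$, the links of $y_i$, and the extra $q_i$-atom of $Z$.
- For $i=k$, if $|S_k|=\sigma_k$ and $Z$ has a probe $y$, take the marks of $Z$, the links of $y$, and $q_k(y,\hat x_{k-1},\bar v_k)$. We call this the *probe case*.
- For $i=k$ otherwise, take the standard block on the set $S$ given by Lemma 4.4 for $\sigma=\sigma_k$.
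- For $i<k$, take the standard block on $[\sigma_i]$.

Extend $\rho$ by sending each new $\hat x_i$ to $a_i$, each new $\hat y_i$ to some $c_{i,h}$ with $h$ unmarked, and $\bar v_i$ to $\bar z_i$. This shows that $W$ is normal. A block has at most $M_i-1$ marks. It has at most $M_i+1$ links, since a probe is not linked to every $b_{i,h}$. Thus $W\in\mathcal K$ by (T3), and $R(W)=\gamma$ by construction.

*Proof that $Z\preceq W$.* We define a substitution level by level.

- On a level $i>k$, use Lemma 4.3 and fix the padding variables.
- On level $k$, use Lemma 4.3 in the probe case and Lemma 4.4 otherwise. Apply $\rho$ to the padding variables.
- On lower levels, apply $\rho$.

The base and the $r$-atom are fixed. For $i\ge k$ the $p_i$-atoms go into $B\cup U_i$ by the two lemmas. For $i>k$ the only extra $q_i$-atom is fixed. The first argument of each $q_k$-atom becomes a base variable; in the probe case this is because level $k$ is not active, so that argument is not $y$. Its other arguments are mapped by $\rho$, so the atom goes into $B$. The atoms of lower levels also go into $B$.

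*Proof that $W\preceq Z'$.* Let $Z\theta\subseteq Z'$, and let $j$ be the highest level at which $R(Z')$ differs from $\gamma$. Each level $i>j$ is active in $Z'$ with $|S'_i|=\sigma_i$, and $|S'_j|>\sigma_j$.

Send $\hat x_i$ to $x'_i$ for $i\ge j$, and to $a_i$ for $i<j$. Map the other variables of level $i$ as follows.

Case 1. $i>j$ and $i>k$. Use $\theta$. By Lemma 4.2, $x_i\theta=x'_i$ and $x_{i-1}\theta=x'_{i-1}$. So the image of $U_i$ is $U_i\theta\subseteq Z'$.

Case 2. $i=k>j$, in the probe case. Use $\theta$ on $y$ and on the base variables. By Lemma 4.2, $x_k\theta=x'_k$ and $y\theta$ is a probe of $Z'$. That probe is unique, so $y\theta=y'_k$. Send $\bar v_k$ to the padding arguments of the extra $q_k$-atom of $Z'$.

Case 3. $i>j$ and $U_i$ is a standard block not covered above. On the base use a permutation that takes the marked indices onto $S'_i$. Send $\hat y_i$ to $y'_i$, and $\bar v_i$ to the padding arguments of the extra $q_i$-atom of $Z'$.

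Case 4. $i=j$. Let $\hat y_j\rho=c_{j,h}$. As $|S'_j|>\sigma_j$, some permutation $\pi$ takes $h$ and all marked indices of $U_j$ into $S'_j$. Use $\pi$ on the base, send $\hat y_j$ to $c_{j,\pi(h)}$, and send the padding variables to $z_j$. The atoms of $U_j$ that contain $\hat x_j$ become marks of $Z'$, and the others become base atoms.

Case 5. $i<j$. Use $\rho$, which sends these blocks into $B$.

Together these maps act on the base as a symmetry, and they send the $r$-atom and every block into $Z'$.

Finally, the three readings are different, so both subsumptions are proper by Lemma 4.2. ■

**Theorem 4.6** *Let $\mathcal K$ be tight. Every sequence of minimal steps from $C$ to $D$ that stays between $C$ and $D$ visits all $m^d$ counter values, even if steps may be taken in either direction. In particular, $dist_{\mathcal K}(C,D)>m^d$.*

**Proof:** Suppose the value $\gamma$ is not visited. Then two neighbors $Z,Z'$ in the sequence have $R(Z)<\gamma<R(Z')$. They are comparable, so $Z\prec Z'$ by Lemma 4.2. By Lemma 4.5 this step is not minimal. ■

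## 5 On the Length of Shortest Paths

It remains to show that natural size bounds give tight classes.

### 5.1 Function Free Clauses with Bounded Occurrences

Take $m=2$ and $K_k=5$, so that $M_k=7$, and use no padding. For each $k\in[d]$ the base has 7 atoms with $s_k$, 7 with $q_k$, and 49 with $p_k$. Allow these symbols at most 7, 8 and 63 occurrences respectively, and allow $r$ and $s_0$ one occurrence each.

For a normal clause these bounds say exactly that the condition in (T1) holds, $Q_k\le1$, and $P_k\le14$. Since $14=2M_k<3K_k$, the class is tight. Its clauses have at most $78d+2$ literals, and Theorem 4.6 gives:

**Theorem 5.1** *For every $l\ge80$ there is a class $\mathcal K$ of function free clauses of arity at most 3, defined by giving each predicate symbol an occurrence bound of at most 63, with the following properties. All clauses of $\mathcal K$ have at most $l$ literals, and some $C\prec D$ in $\mathcal K$ have $dist_{\mathcal K}(C,D)>2^{\lfloor(l-2)/78\rfloor}$.*

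### 5.2 Function Free Clauses of Bounded Length

With a single size bound, space left unused at one level can be spent at another. We control this by making the costs of the levels grow geometrically.

Give each predicate symbol a positive integer weight, and give variables a weight $\epsilon\in\{0,1\}$, where $\epsilon=0$ if there is padding. Let $size(Z)$ be the sum of the weights of the atoms of $Z$ and of its distinct variables.

Let the weights of $p_1,\ldots,p_d$ be $\alpha_1\le\cdots\le\alpha_d\le d+3$, and put

$$m=6^d,\qquad \omega=2m\sum_k\alpha_k+2d+2,\qquad K_k=2\cdot6^{k-1}\omega,\qquad \beta_k=6^{k-1}\omega\,\alpha_k .$$

Give $q_k$ the weight $\beta_k$, and note that $K_k\alpha_k=2\beta_k$. Let

$$\Sigma=\sum_k(2M_k\alpha_k+\beta_k)+2d+1=5\sum_k\beta_k+\omega-1 .$$

Give $s_k$ the weight $\Sigma+k+1$, and give $r$ any weight $w\ge\Sigma+d+2$. Finally, let $n=size(B)+w+\Sigma$.

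**Lemma 5.2** *The class of function free clauses of size at most $n$ is tight. For every sufficiently large $n$ one can choose $d$ and $w$ so that the bound is exactly $n$ and $m^d=n^{\Omega(\log n)}$.*

**Proof:** After paying for the base and one $r$-atom, a normal clause has $\Sigma$ left. This gives (T1), and the first expression for $\Sigma$ gives (T3).

A loaded level $j$ costs at least $2K_j\alpha_j+\beta_j=5\beta_j$. So if all levels above $k$ are loaded,

$$P_k\alpha_k+Q_k\beta_k\ \le\ 5\beta_k+5\sum_{j<k}\beta_j+\omega-1\ \le\ 5\beta_k+(6^{k-1}-1)\omega\alpha_k+\omega-1\ <\ 6\beta_k .$$

As $6\beta_k=3K_k\alpha_k$, we get $P_k<3K_k$. If level $k$ is loaded, then $P_k\alpha_k\ge4\beta_k$, and so $Q_k<2$. This is (T2).

For the smallest allowed $w$, all the parameters are $2^{O(d)}$, and hence so is the size bound. Given a large $n$, we can therefore take $d=\Omega(\log n)$ and increase $w$ until the bound is $n$. Then $m^d=6^{d^2}=n^{\Omega(\log n)}$. ■

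Take $\alpha_k=3$ and $\epsilon=0$. Pad $q_k$, $s_k$ and $r$ so that the arity of each is its weight minus one. Then $size$ is $Length$, and we get:

**Theorem 5.3** *For every sufficiently large $n$ there are function free clauses $C\prec D$ of length at most $n$, differing in one occurrence of a variable, such that every refinement path from $C$ to $D$ among clauses of length at most $n$ has $n^{\Omega(\log n)}$ steps.*

### 5.3 General Clauses with a Fixed Signature

With function symbols, the weights can be expressed over a fixed signature. Take $\alpha_k=k$ and $\epsilon=1$, and use no padding. All predicate symbols then have different weights, and $r$ is the heaviest. The new signature has a unary predicate symbol $p$, a unary function symbol $g$, and function symbols $f_1,f_2,f_3$ of arities $1,2,3$.

**Definition 5.1** *$Enc(Z)$ is obtained from a function free clause $Z$ by replacing each atom of weight $h$ and arguments $u_1,\ldots,u_j$ with $p(g^{h-1}(f_j(u_1,\ldots,u_j)))$.*

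**Lemma 5.4** *Let $Z,Z'\preceq D$. Then (1) $NTerms(Enc(Z))=size(Z)$, and (2) $Z\preceq Z'$ iff $Enc(Z)\preceq Enc(Z')$. Moreover, (3) every clause $Y$ between $Enc(C)$ and $Enc(D)$ is equivalent to a subset of itself of the form $Enc(Z)$ with $Z$ between $C$ and $D$.*

**Proof:** Different atoms of $D$ have different argument lists, so the same is true of $Z$. Hence the encoded atoms share no terms except variables. An atom of weight $h$ contributes $h$ non-variable terms, which gives (1).

A substitution that takes one encoded atom to another preserves the number of occurrences of $g$, and hence the original predicate symbol. It also maps arguments to arguments. This gives (2).

For (3), let $Y\rho\subseteq Enc(D)$. Each literal of $Y$ is either an encoded atom or a *stump* $p(g^i(v))$, where $v$ is a variable and $v\rho$ is not. The variable $v$ occurs in no encoded atom of $Y$, since $\rho$ maps the variables of those atoms to variables. It occurs in no other stump, since $v\rho$ has only one occurrence in $Enc(D)$.

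As $Enc(C)\preceq Y$, the clause $Y$ contains an encoded $r$-atom. Since $r$ is the heaviest symbol, all stumps can be mapped onto that atom while the rest of $Y$ stays fixed. So $Y$ is equivalent to its set of encoded atoms, say $Enc(Z)$. The argument for (2) shows that $Z$ is between $C$ and $D$. ■

Thus, up to equivalence, $Enc$ is an order isomorphism from the clauses of size at most $t$ between $C$ and $D$ onto the clauses with at most $t$ terms between $Enc(C)$ and $Enc(D)$. Since $p$ is unary, the latter clauses also have at most $t$ literals. Lemma 5.2 and Theorem 4.6 now imply:

**Theorem 5.5** *There is a fixed signature such that, for every sufficiently large $t$, the class $\mathcal K$ of clauses with at most $t$ terms contains clauses $C\prec D$ with $dist_{\mathcal K}(C,D)=t^{\Omega(\log t)}$. The same holds for the class of clauses with at most $t$ terms and $t$ literals.*

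### 5.4 Implications for Learnability

Consider an algorithm that starts from a given clause and obtains each new hypothesis from an earlier one by a minimal generalization step in its hypothesis class. It may backtrack, keep many hypotheses, and use any heuristic or oracle to select its steps.

If it starts from $D$ and reaches the target $C$, then the ancestors of its final hypothesis form a refinement path. Our clauses have only positive literals, so implication between them coincides with subsumption. Hence the algorithm gains nothing by stopping at a logically equivalent clause. The same reasoning applies to specialization from $C$ to $D$. We conclude:

**Corollary 5.6** *In each class of Theorems 5.1, 5.3 and 5.5 there are a starting clause and a more general target on which every algorithm using only minimal generalization steps generates $2^{\Omega(l)}$, $n^{\Omega(\log n)}$ and $t^{\Omega(\log t)}$ hypotheses respectively, even if it knows the target. The same holds for minimal specialization steps, with the two clauses exchanged.*

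This cost comes entirely from insisting on minimal steps, since the single substitution $\{x\mapsto a_d\}$ takes $C$ to $D$.
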